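\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fl}{\underline{F}}
\newcommand{\Fu}{\overline{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{Tukey Depth Determines Geometric Quantile Regions up to the Optimal Factor $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
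\maketitle

\begin{abstract}
\noindent Singha, Kratz and Vadlamani showed that an extreme geometric quantile region of a continuous, fully supported distribution on $\real^d$ contains a Tukey depth region, whose level depends on the distribution and deteriorates with $d$. We find the optimal form of this inclusion and add a converse. For every distribution and every $\alpha\in[0,1)$, the geometric quantile region of order $\alpha$ contains the Tukey region of level $(1-\alpha)/2$, and this level cannot be lowered. Moreover, it lies between two explicit sets built from the Tukey depth function alone, whose levels differ by the factor $d$. No construction based on Tukey depth achieves a smaller factor. We deduce bounds on the norm of geometric quantiles that are exact under spherical symmetry. We also characterize the distributions for which the Tukey inclusion can be reversed, and the norms for which it remains true.
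\end{abstract}

\section{Introduction}

Multivariate data have no canonical order, and several notions of quantile compete to supply one. Two of the most widely used are the geometric, or spatial, quantiles of Chaudhuri \cite{Chaudhuri} and the central regions of Tukey's halfspace depth \cite{Tukey,DG}. The former solve a convex problem and are easy to compute. The latter are affine equivariant and can be read directly as probability statements.

The two notions carry different amounts of information. Geometric quantiles determine the distribution \cite{Kolt}, and so does the associated spatial depth \cite{GSK}, whereas halfspace depth does not \cite{Nagy}. They also behave differently in the tails, since extreme geometric quantiles escape to infinity even when the support is compact \cite{GS17,PV}. Their growth rate was found by Girard and Stupfler under a second moment condition \cite{GS17} and under multivariate regular variation \cite{GS15}.

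How much, then, does one notion say about the other? The closest earlier work is that of Singha, Kratz and Vadlamani \cite{SKV}. Write $G(\alpha)$ for the set of geometric quantiles whose index has norm at most $\alpha$, and $\calD(\tau)$ for the Tukey region of level $\tau$. For a continuous, fully supported $X$ and $\alpha$ close to $1$, their Theorem~3.3 states that
\begin{equation}\label{eq:SKV}
\calD\Big(\frac{1-\alpha^2}{M_\gamma}\Big)\subseteq G(\alpha),\qquad
M_\gamma=(1-\gamma)\inf_{\|u\|=1}\pr\big(\ip uX\ge\|X\|\sqrt{1-\gamma^2}\big),
\end{equation}
where $0<\gamma<1$. They deduce a lower bound on the norm of extreme geometric quantiles. They also note that $M_\gamma$ vanishes in high dimension, and leave the general containment problem open.

In this paper we prove, for every distribution on $\real^d$ and every $\alpha\in[0,1)$, that
\[
\calD\Big(\frac{1-\alpha}{2}\Big)\subseteq\calT\Big(\frac{1-\alpha}{2}\Big)\subseteq G(\alpha)\subseteq\calT\Big(\frac{1-\alpha}{2d}\Big),
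\]
where the sets $\calT(\tau)$ are computed from the halfspace depth function alone. Both levels are optimal. In fact, $\calD((1-\alpha)/2)$ is exactly the part of $G(\alpha)$ that survives all linear changes of coordinates, and no depth-based choice of the sets $\calT$ can replace $d$ by a smaller number.

The proof combines two classical tools. One is the representation of the Euclidean norm as an average of absolute values of linear forms (see \cite{Kold}), which we use in differentiated form. A related passage from spatial signs to signs of random projections serves in \cite{GYK} to prove uniform consistency. The other is the Helly argument behind the centerpoint theorem \cite{Rado}. We use it to recover the probability of every halfspace from the depth, up to the factor $d$. Exact recovery is known when the floating bodies of the distribution exist \cite[Section~8]{NSW}. The optimality of $d$ comes from a tail analysis of Nagy's distributions with equal depths \cite{Nagy}.

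{\it Notation.} We work in $\real^d$, $d\ge2$, with inner product $\ip\cdot\cdot$, Euclidean norm $\|\cdot\|$ and unit sphere $\sph$. The law of $X$ is $P$. We put $t_+=\max(t,0)$ and $\sgn0=0$. When the random vector has to be specified, we write $G(\alpha\mid X)$, $\calD(\tau\mid X)$, and so on.

{\it Structure of the paper.} Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the two-sided inclusion, its optimality, and the resulting bounds on the quantile norm. Section~\ref{sec:tail} determines when a Tukey region can itself serve as the outer set. Appendix~\ref{app:norms} treats non-Euclidean norms.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Geometric quantile \cite{Chaudhuri}]
Let $f(x)=\E[\|X-x\|-\|X\|]$. For $0\le\alpha<1$ and $u\in\sph$, a geometric quantile $q_X(\alpha u)$ is any minimizer of $x\mapsto f(x)-\ip{\alpha u}{x}$. The region $G(\alpha)$ consists of all geometric quantiles $q_X(\alpha'u)$ with $0\le\alpha'\le\alpha$ and $u\in\sph$.
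\end{definition}

We allow atoms and do not require uniqueness. Put
\[
R(x)=\E\Big[\frac{x-X}{\|x-X\|}\one_{\{X\ne x\}}\Big],\qquad S(x)=1-\|R(x)\|+\pr(X=x).
\]
Away from atoms, $S$ is the spatial depth of \cite{VZ,Serfling}. The convex function $f$ has directional derivatives $f'(x;h)=\ip{R(x)}h+\pr(X=x)\|h\|$. Hence $x$ is a quantile of index $\alpha u$ if and only if $\|R(x)-\alpha u\|\le\pr(X=x)$. It follows that
\begin{equation}\label{eq:GS}
G(\alpha)=\{x:S(x)\ge1-\alpha\},
\end{equation}
and that $S(q_X(\alpha u))=1-\alpha$ whenever $q_X(\alpha u)$ is not an atom.

\begin{definition}[Halfspace depth \cite{Tukey}]
For $x\in\real^d$ and $w\in\sph$, let $H(x,w)=\{y:\ip w{y-x}\ge0\}$. The halfspace depth and its central regions are
\[
HD(x)=\inf_{w\in\sph}P(H(x,w)),\qquad \calD(\tau)=\{x:HD(x)\ge\tau\}.
\]
\end{definition}

The depth is affine invariant, and $\calD(\tau)$ is compact and convex for $\tau>0$; see \cite{DG,NSW}.

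Finally, we need a random direction. Let $\kappa$ be the volume of the unit ball of $\real^{d-1}$. For $v\in\sph$, let $W_v$ be independent of $X$, with density $\ip wv_+/\kappa$ with respect to surface measure on $\sph$. The integral of $\ip wv$ over a cap $\{\ip wv>s\}$, $s\ge0$, is the volume of the projection of that cap onto $v^\perp$. So this is a probability density, and $\xi=\ip{W_v}v$ satisfies
\begin{equation}\label{eq:xi}
\pr(\xi>s)=(1-s^2)^{(d-1)/2},\qquad0\le s\le1.
\end{equation}
Thus $\xi^2$ has a beta distribution, and
\begin{equation}\label{eq:Kd}
K_d(\beta):=\E\,\xi^{-\beta}=\frac{\Gamma(1-\frac\beta2)\,\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+1-\beta}2)}\quad(0<\beta<2),\qquad K_d(\beta)=\infty\quad(\beta\ge2).
\end{equation}

\section{Optimal inner and outer bounds for geometric quantile regions}\label{sec:main}

For an open or closed halfspace $J$, let $b(J)=\sup_{y\in J}HD(y)$ be the largest depth found in $J$. For a closed halfspace $H$, let
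\[
L(H)=\begin{cases}
\max\{b(H),\,1-d\,b(H^c)\}&\text{if }b(H^c)<\frac1{d+1},\\[2pt]
b(H)&\text{otherwise.}
\end{cases}
\]
Averaging over the halfspaces through a point, we define
\begin{equation}\label{eq:T}
T(x)=\inf_{v\in\sph}\E\,L\big(H(x,W_v)\big),\qquad\calT(\tau)=\{x:T(x)\ge\tau\}.
\end{equation}
The integrand is measurable: for $\tau>0$, the directions $w$ for which $H(x,w)$ meets $\calD(\tau)$ form a closed set, and those for which $H(x,w)^c$ meets it form an open set. Note that $T$ depends on $P$ only through the function $HD$.

\begin{theorem}[Two-sided inclusion]\label{thm:main}
For every random vector $X$ in $\real^d$ and every $x\in\real^d$,
\begin{equation}\label{eq:pointwise}
2\,HD(x)\le2\,T(x)\le S(x)\le2d\,T(x).
\end{equation}
Consequently, for every $0\le\alpha<1$,
\begin{equation}\label{eq:main}
\calD\Big(\frac{1-\alpha}{2}\Big)\subseteq\calT\Big(\frac{1-\alpha}{2}\Big)\subseteq G(\alpha)\subseteq\calT\Big(\frac{1-\alpha}{2d}\Big).
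\end{equation}
\end{theorem}

\begin{rem}[Comparison with \eqref{eq:SKV}]\label{rk:compare}
If $X$ has no atom at the origin, averaging over $u$ bounds the infimum in $M_\gamma$ by the normalized area of a cap of half-angle $\arcsin\gamma$. This area is proportional to $\int_0^\gamma s^{d-2}(1-s^2)^{-1/2}ds$ and equals $1/2$ at $\gamma=1$. The substitution $s=\gamma t$ shows that it is at most $\gamma^{d-1}/2$. Hence
\[
M_\gamma\le\tfrac12(1-\gamma)\gamma^{d-1}\le\frac1{4d}.
\]
The level in \eqref{eq:SKV} is therefore at least $8d(1+\alpha)$ times the level $(1-\alpha)/2$, whatever the distribution and the choice of $\gamma$. Theorem~\ref{thm:main} also covers central quantiles and empirical distributions.
\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
The argument has two steps. The first writes $S$ as an average of halfspace probabilities.

\begin{proposition}\label{prop:average}
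For all $x\in\real^d$ and $v\in\sph$,
\begin{equation}\label{eq:average}
2\,\E\,P\big(H(x,W_v)\big)=1-\ip{R(x)}v+\pr(X=x).
\end{equation}
In particular, $S(x)=2\min_v\E\,P(H(x,W_v))$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Let $z\in\sph$. By symmetry around $z$, we have $\int_{\ip wz>0}w\,dw=\kappa z$. Pairing $w$ with $-w$ gives
\[
\E\sgn\ip{W_v}z=\frac1\kappa\int_{\ip wz>0}\big(\ip wv_+-\ip{-w}v_+\big)\,dw=\ip zv.
\]
For $y\ne x$, take $z=(x-y)/\|x-y\|$. Then $y\in H(x,W_v)$ means $\ip{W_v}z\le0$, which has probability $(1-\ip zv)/2$. For $y=x$ the probability is $1$. Integrating with respect to $P(dy)$ gives \eqref{eq:average}.
\end{proof}

The second step recovers halfspace probabilities from the depth.

\begin{proposition}\label{prop:helly}
For every closed halfspace $H$, we have $L(H)\le P(H)\le d\,L(H)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:helly}]
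Let $J$ be an open or closed halfspace. Each $y\in J$ lies on the boundary of a closed halfspace contained in $J$, so $b(J)\le P(J)$. We claim that
\begin{equation}\label{eq:helly}
b(J)<\frac1{d+1}\quad\Longrightarrow\quad P(J)\le d\,b(J).
\end{equation}
If not, choose $\tau$ with $b(J)<\tau<\min\{1/(d+1),P(J)/d\}$, and a compact convex set $C_0\subseteq J$ with $P(C_0)>d\tau$. Let $\mathcal F$ be the family of compact convex sets of probability greater than $1-\tau$. By the union bound, any $d+1$ members of $\mathcal F$ have a common point, and any $d$ members have a common point in $C_0$. Helly's theorem gives a point $y\in C_0$ that belongs to every member of $\mathcal F$.

Since $HD(y)\le b(J)<\tau$, some $H(y,w)$ has probability less than $\tau$. Its complement is an open halfspace of probability greater than $1-\tau$, so it contains a member of $\mathcal F$. That member misses $y$. This contradiction proves \eqref{eq:helly}.

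Now let $s=b(H^c)$, so that $b(H)\le P(H)\le1-s$.

Suppose $s<1/(d+1)$. Applying \eqref{eq:helly} to $H^c$ gives $P(H)\ge1-ds$, hence $P(H)\ge L(H)$. Also $(d^2-1)s\le d-1$, so
\[
P(H)\le1-s\le d(1-ds)\le d\,L(H).
\]

Suppose $s\ge1/(d+1)$. Then $L(H)=b(H)\le P(H)$. If $b(H)<1/(d+1)$, the upper bound is \eqref{eq:helly}. Otherwise $P(H)\le1-s\le d/(d+1)\le d\,b(H)$.
\end{proof}

Since $x\in H(x,w)$, Proposition~\ref{prop:helly} gives, for every $w$,
\[
HD(x)\le L(H(x,w))\le P(H(x,w))\le d\,L(H(x,w)).
\]
Set $w=W_v$, take expectations, and then take the infimum over $v$. By Proposition~\ref{prop:average}, the result is \eqref{eq:pointwise}. The inclusions follow from \eqref{eq:GS}. \hfill$\Box$

\medskip
We next show that neither level in \eqref{eq:main} can be improved, even for extreme quantiles of distributions with positive densities.

\begin{theorem}[Optimality]\label{thm:opt}\leavevmode
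\begin{enumerate}
\item For every $X$ and $x$, we have $\inf_AS(Ax\mid AX)=2\,HD(x\mid X)$, where $A$ ranges over the invertible $d\times d$ matrices. Hence, for every $0\le\alpha<1$,
\begin{equation}\label{eq:core}
\calD\Big(\frac{1-\alpha}2\Bigm|X\Big)=\bigcap_AA^{-1}G(\alpha\mid AX).
\end{equation}
\item For every $c>1$, there is a random vector $Y$ with a positive density such that $\calD(\tau/c\mid Y)\not\subseteq G(1-2\tau\mid Y)$ for all small $\tau>0$.
\item For every $1\le c<d$, there are random vectors $X$ and $Y$ with positive densities and the same halfspace depth function such that
\[
G(1-2\tau\mid X)\not\subseteq G(1-2\tau/c\mid Y)\quad\text{for all small }\tau>0.
\]
\end{enumerate}
\end{theorem}

\begin{rem}[On the level $(1-\alpha)/2$]
The sets $A^{-1}G(\alpha\mid AX)$ are quantile regions obtained by transformation and retransformation, as in \cite{Chakraborty}. By \eqref{eq:core}, Tukey regions are exactly their intersections. This also gives optimality at each fixed $\alpha$. Indeed, let $X$ be standard Gaussian and let $x$ have depth $\tau<(1-\alpha)/2$. For some $A$, the point $Ax$ lies in $\calD(\tau\mid AX)$ but not in $G(\alpha\mid AX)$.
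\end{rem}

\begin{rem}[On the factor $d$]
Consider any rule that assigns sets $\calT'(\tau)$ to a halfspace depth function. Suppose that, for each distribution and all small $\tau$,
\[
\calT'(\tau)\subseteq G(1-2\tau)\subseteq\calT'(\tau/c).
\]
If $X$ and $Y$ have the same depth, then $G(1-2\tau\mid X)\subseteq\calT'(\tau/c)\subseteq G(1-2\tau/c\mid Y)$. Part~3 forces $c\ge d$, which is the value attained by \eqref{eq:T}.
\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:opt}.}
{\it Part 1.} Theorem~\ref{thm:main} and affine invariance give $S(Ax\mid AX)\ge2HD(x\mid X)$. Conversely, fix $w\in\sph$, and let $H=H(x,w)$ and $A_\varepsilon=ww^\top+\varepsilon(I-ww^\top)$. For $z\ne0$, we have $\ip{A_\varepsilon z}w/\|A_\varepsilon z\|\to\sgn\ip zw$ as $\varepsilon\downarrow0$. Using $\|R\|\ge\ip Rw$ and dominated convergence, we obtain
\begin{align*}
\limsup_{\varepsilon\downarrow0}S(A_\varepsilon x\mid A_\varepsilon X)&\le1-\E\sgn\ip{x-X}w+\pr(X=x)\\
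&=P(H)+P(\operatorname{int}H)+\pr(X=x)\le2P(H).
\end{align*}
Take the infimum over $w$. Then \eqref{eq:core} follows from \eqref{eq:GS}.

{\it Parts 2 and 3.} We use the construction of \cite{Nagy}, with an index $\beta\in(0,1)$ that will be taken small. Write $\|w\|_p=(\sum_i|w_i|^p)^{1/p}$. Let $Z$ be symmetric stable with characteristic function $e^{-|t|^\beta}$, and let $\Psi(t)=\pr(Z\ge t)$. The function $\Psi$ is continuous and decreasing, and $t^\beta\Psi(t)$ has a positive finite limit as $t\to\infty$.

Let $X$ have independent coordinates distributed as $Z$. Let $Y=VY'$, where $Y'$ has independent standard Cauchy coordinates and $V>0$ is independent of $Y'$, with $\E e^{-sV}=e^{-s^\beta}$. Both vectors have positive densities. Their characteristic functions are $\exp(-\|t\|_p^\beta)$, with $p=\beta$ for $X$ and $p=1$ for $Y$. In both cases, therefore,
\[
P(H(x,w))=\Psi\big(\ip wx/\|w\|_p\big).
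\]
Since $\|w\|_p\ge\|w\|_1$, with equality on the coordinate axes, $\sup_w\ip wx/\|w\|_p=\|x\|_\infty$. So both depth functions equal $\Psi(\|x\|_\infty)$.

We now compute the spatial depths at $re_1$, where $r>0$ and $e_1$ is the first coordinate vector. Write $W=W_{e_1}$ and $\xi=\ip W{e_1}$. By symmetry, $R(re_1)$ is a multiple of $e_1$. By \eqref{eq:average},
\[
1-\ip{R(re_1)}{e_1}=2\,\E\Psi(r\xi/\|W\|_p)\le1.
\]
The multiple is thus nonnegative, and the displayed quantity is $S(re_1)$. Moreover, $t^\beta\Psi(t)$ is bounded on $(0,\infty)$, $\|W\|_p^\beta\le d$, and $\xi^{-\beta}\le\xi^{-1}$, which is integrable. Dominated convergence gives, as $r\to\infty$,
\[
\frac{S(re_1\mid X)}{2\Psi(r)}\to\lambda_X:=\E\Big[\xi^{-\beta}\sum_{i=1}^d|W_i|^\beta\Big],\qquad
\frac{S(re_1\mid Y)}{2\Psi(r)}\to\lambda_Y:=\E\big[\xi^{-\beta}\|W\|_1^\beta\big].
\]
By the same domination, $\lambda_X\to d$ and $\lambda_Y\to1$ as $\beta\downarrow0$.

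For Part~2, fix $\beta$ with $\lambda_Y<c$, and choose $r$ with $\Psi(r)=\tau/c$. Then $re_1\in\calD(\tau/c\mid Y)$, while $S(re_1\mid Y)<2\tau$ for small $\tau$.

For Part~3, fix $\beta$ and $\lambda$ with $c\lambda_Y<\lambda<\lambda_X$, and choose $r$ with $\lambda\Psi(r)=\tau$. For small $\tau$, we have $S(re_1\mid X)>2\tau$ and $S(re_1\mid Y)<2\tau/c$. \hfill$\Box$

\medskip
We turn to the norm of geometric quantiles. Fix any $\theta\in\real^d$, and let
\[
\Fl(t)=\inf_{w\in\sph}\pr(\ip w{X-\theta}\ge t),\qquad\Fu(t)=\sup_{w\in\sph}\pr(\ip w{X-\theta}\ge t).
\]
For a real random variable $Z$, let $Q_Z(1-\tau)=\inf\{t:\pr(Z>t)<\tau\}$. Put
\[
\rho(\tau)=\inf_{w\in\sph}Q_{\ip w{X-\theta}}(1-\tau),\qquad 0<\tau<1.
\]

\begin{theorem}[Bounds on the norm]\label{thm:norm}
Let $\xi$ be as in \eqref{eq:xi}. For every $X$ and $x$, with $r=\|x-\theta\|$,
\begin{equation}\label{eq:radial}
\E\,\Fl(r\xi)\le T(x)\le\tfrac12S(x)\le\E\,\Fu(r\xi).
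\end{equation}
If $q=q_X(\alpha u)$ is not an atom of $X$, then the following hold.
\begin{enumerate}
\item For every $\tau\in(\frac{1-\alpha}2,1)$,
\begin{equation}\label{eq:lower}
\|q-\theta\|\ge\rho(\tau)\Big[1-\Big(1-\frac{1-\alpha}{2\tau}\Big)^{2/(d-1)}\Big]^{-1/2}.
\end{equation}
\item If $\Fu(t)\le Ct^{-\beta}$ for all $t>0$, where $0<\beta<2$, then
\begin{equation}\label{eq:upper}
\|q-\theta\|\le\Big(\frac{2C\,K_d(\beta)}{1-\alpha}\Big)^{1/\beta}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{rem}[Sharpness]
If $X$ is spherically symmetric about $\theta$, then $\Fl=\Fu$. All terms in \eqref{eq:radial} are then equal, and $G(\alpha)=\calT((1-\alpha)/2)$ for every $\alpha$.

Theorem~3.7 of \cite{SKV} is the bound $\|q-\theta\|\ge\rho(\tau)$, with $\theta$ a halfspace median and $\tau=(1-\alpha^2)/M_\gamma$. At this $\tau$, Remark~\ref{rk:compare} gives $(1-\alpha)/(2\tau)\le1/(8d)$. The bracket in \eqref{eq:lower} is then at most $2/((d-1)(8d-1))$, so \eqref{eq:lower} improves that bound by a factor of at least $2(d-1)$. One may instead keep $\tau$ fixed, with $\rho(\tau)>0$. As $\alpha\to1$, the right-hand side of \eqref{eq:lower} is then equivalent to
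\[
\rho(\tau)\sqrt{(d-1)\tau/(1-\alpha)}.
\]
This is the true order under a second moment condition \cite{GS17}, whereas the bound of \cite{SKV} grows only like $|\log(1-\alpha)|^{1/2}$ for Gaussian vectors. Finally, \eqref{eq:upper} has the exponent $1/\beta$ of the regularly varying case \cite{GS15}, in place of the exponent larger than $1+1/\beta$ in \cite[Corollary~3.2(2)]{SKV}.
\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:norm}.}
By translation, take $\theta=0$ and write $x=re$ with $e\in\sph$. Every point $y$ satisfies $HD(y)\ge\Fl(\|y\|)$. The halfspace $H(x,w)$ contains the point $r\ip we_+w$, so
\[
L(H(x,w))\ge\Fl(r\ip we_+).
\]
For $s\ge0$, the caps $\{\ip we>s\}$ and $\{\ip wv>s\}$ have the same area, and the second is a superlevel set of the density of $W_v$. Hence $\pr(\ip{W_v}e>s)\le\pr(\xi>s)$. As $\Fl$ is nonincreasing, $\E L(H(x,W_v))\ge\E\Fl(r\xi)$ for every $v$. This is the first inequality in \eqref{eq:radial}. The second is in Theorem~\ref{thm:main}, and the third follows from Proposition~\ref{prop:average} with $v=e$.

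Now take $x=q$, so that $S(x)=1-\alpha$. For \eqref{eq:lower}, we may assume $\rho=\rho(\tau)>0$. Since $\Fl(\rho)\ge\tau$, we get
\[
\frac{1-\alpha}2\ge\tau\,\pr(r\xi\le\rho).
\]
This forces $r>\rho$. By \eqref{eq:xi}, it then reads $(1-\rho^2/r^2)^{(d-1)/2}\ge1-(1-\alpha)/(2\tau)$, which is \eqref{eq:lower}. For \eqref{eq:upper}, we may assume $r>0$, and the last inequality in \eqref{eq:radial} gives $(1-\alpha)/2\le Cr^{-\beta}K_d(\beta)$. \hfill$\Box$

\section{Under tail conditions}\label{sec:tail}

The outer set in \eqref{eq:main} uses Tukey regions of all levels. We now determine when a single one is enough, that is, when there is a constant $0<K<\infty$ such that
\begin{equation}\label{eq:reverse}
G(\alpha)\subseteq\calD\Big(\frac{1-\alpha}{2K}\Big)\quad\text{for all $\alpha$ close enough to }1.
\end{equation}
In this section $\Fl$ is computed with $\theta=0$, and $\psi(r)=\E\min(1,\|X\|^2/r^2)$.

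\begin{theorem}[Reverse inclusion]\label{thm:reverse}
Suppose that $X$ is not concentrated on a line.
\begin{enumerate}
\item Property \eqref{eq:reverse} holds for some $K$ if and only if $\psi(r)=O(\Fl(r))$ as $r\to\infty$.
\item Let $\beta>0$. If \eqref{eq:reverse} holds and $\E\ip wX_+^\beta<\infty$ for some $w\in\sph$, then $K\ge K_d(\beta)$.
\item If $0<\beta<2$ and $K>K_d(\beta)$, then \eqref{eq:reverse} holds for some $X$ with a positive density and $\E\|X\|^\beta<\infty$.
\end{enumerate}
\end{theorem}

\begin{rem}
The condition in Part~1 requires heavy tails of comparable size in all directions. It fails as soon as one projection has a finite variance. Since $\psi(r)\ge\pr(\|X\|\ge r)$, it also fails for Student margins with different degrees of freedom, the heavy-tailed example of \cite[Appendix~A]{SKV}. For fixed $\beta<2$, the constant $K_d(\beta)$ of \eqref{eq:Kd} has order $d^{\beta/2}$.
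\end{rem}

\noindent{\it Proof of Theorem~\ref{thm:reverse}.}
For $r>0$ and $e\in\sph$, let $U=(re-X)/\|re-X\|$, with $U=-e$ on $\{X=re\}$. Put $\phi_r(e)=\E\|U-e\|^2$. If $\|X\|<r$, the angle between $U$ and $e$ is acute and its sine is at most $\|X\|/r$. Therefore
\begin{equation}\label{eq:angle}
\|U-e\|^2\le2\|X\|^2/r^2\quad\text{on }\{\|X\|<r\}.
\end{equation}
Since $\|U-e\|\le2$ always, we obtain
\begin{equation}\label{eq:Spsi}
0<S(re)\le1-\ip{\E U}e=\tfrac12\phi_r(e)\le2\psi(r).
\end{equation}
Here $S>0$ because $X$ is not concentrated on a line. Note also that $\psi(r)\to0$, and that
\begin{equation}\label{eq:minHD}
\Fl(r)=\inf_{\|x\|=r}HD(x)=\inf_{\|x\|\le r}HD(x),
\end{equation}
because $\Fl(r)\le HD(re)\le\pr(\ip eX\ge r)$ and $\Fl$ is nonincreasing.

We first check that \eqref{eq:reverse} is equivalent to the existence of $r_0\ge1$ such that
\begin{equation}\label{eq:revpoint}
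S(x)\le2K\,HD(x)\quad\text{whenever }\|x\|\ge r_0.
\end{equation}
Given \eqref{eq:reverse}, take $\alpha=1-S(x)$ and use \eqref{eq:Spsi}. Given \eqref{eq:revpoint}, all distant points have positive depth. Every ball lies in a simplex with such vertices, so convexity of the Tukey regions and \eqref{eq:minHD} give $\Fl(r)>0$ for all $r$. The inclusion in \eqref{eq:reverse} then holds as soon as $(1-\alpha)/(2K)\le\Fl(r_0)$.

{\it Part 1.} If $\psi=O(\Fl)$, then \eqref{eq:Spsi} and \eqref{eq:minHD} give \eqref{eq:revpoint} for some $K$.

Conversely, assume \eqref{eq:revpoint}. Fix $k$ with $\pr(\|X\|\le k)\ge1/2$, and let $r>\max(k,r_0)$. As in \cite[Proposition~3.6]{SKV}, we use the variance of $U$. Since $\|\E U\|\ge\|R(re)\|-\pr(X=re)$,
\[
\sigma^2:=\E\|U-\E U\|^2=1-\|\E U\|^2\le2S(re).
\]
Integrate $\|\E U-e\|^2\le2\|U-\E U\|^2+2\|U-e\|^2$ over $\{\|X\|\le k\}$ and use \eqref{eq:angle}. This gives $\|\E U-e\|^2\le4\sigma^2+8k^2/r^2$, and hence
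\[
\phi_r(e)=\sigma^2+\|\E U-e\|^2\le10\,S(re)+8k^2/r^2.
\]
By \eqref{eq:radial} and \eqref{eq:xi}, $S(re)\ge2\Fl(1)\pr(\xi\le1/r)\ge\Fl(1)/r^2$, where $\Fl(1)>0$. Together with \eqref{eq:revpoint}, this yields a constant $C$, independent of $r$ and $e$, such that
\begin{equation}\label{eq:phiHD}
\phi_r(e)\le C\,HD(re).
\end{equation}

Let $e'$ be a unit vector orthogonal to $e$. The halfspace $H=\{y:\ip{e+e'}y\ge r\}$ contains $re'$. On $\{X\in H\}$ we have $\ip U{e+e'}\le0$, so $\ip{e-U}{e+e'}\ge1$ and $\|U-e\|^2\ge1/2$. Applying \eqref{eq:phiHD} to $e'$, we find
\[
\phi_r(e')\le C\,HD(re')\le C\,P(H)\le2C\,\phi_r(e).
\]
On the other hand, keeping only the component of $U$ orthogonal to $e$ gives
\[
\phi_r(e)\ge\E\,\frac{\|X\|^2-\ip Xe^2}{(r+\|X\|)^2},
\]
and likewise for $e'$. Since $\ip Xe^2+\ip X{e'}^2\le\|X\|^2$, we conclude that
\[
\frac{\psi(r)}4\le\E\,\frac{\|X\|^2}{(r+\|X\|)^2}\le\phi_r(e)+\phi_r(e')\le(1+2C)\,C\,HD(re).
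\]
Taking the infimum over $e$ gives $\psi=O(\Fl)$.

{\it Part 2.} By \eqref{eq:radial}, \eqref{eq:minHD} and \eqref{eq:revpoint}, we have $\E\Fl(r\xi)\le K\Fl(r)$ for $r\ge r_0$. The integral $I=\int_{r_0}^\infty r^{\beta-1}\Fl(r)\,dr$ is positive, and it is finite by the moment assumption. Since $\xi\le1$, Tonelli's theorem gives
\[
KI\ge\E\Big[\xi^{-\beta}\int_{r_0\xi}^\infty s^{\beta-1}\Fl(s)\,ds\Big]\ge K_d(\beta)\,I.
\]

{\it Part 3.} Choose $\beta'\in(\beta,2)$ with $K_d(\beta')<K$, and let $X$ be spherically symmetric and $\beta'$-stable. It has a positive density and a finite moment of order $\beta$. The function $t^{\beta'}\Fl(t)$ is bounded on $(0,\infty)$ and has a positive limit at infinity. By \eqref{eq:radial} and dominated convergence,
\[
\frac{S(x)}{2HD(x)}=\frac{\E\Fl(\|x\|\xi)}{\Fl(\|x\|)}\longrightarrow K_d(\beta')\quad\text{as }\|x\|\to\infty.
\]
Hence \eqref{eq:revpoint} holds. \hfill$\Box$

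\section{Conclusion}

The inclusion of Tukey regions in geometric quantile regions needs no assumption on the distribution, and its optimal level is $(1-\alpha)/2$ in every dimension. Although halfspace depth does not determine the distribution, it determines the geometric quantile regions up to a factor in the level, and the best such factor is exactly $d$. The distributions that force this factor have no finite mean. We do not know the best factor under a moment condition.

\begin{thebibliography}{99}\small

\bibitem{Chakraborty} B.~Chakraborty. On affine equivariant multivariate quantiles. {\it Ann. Inst. Statist. Math.}, 53:380--403, 2001.

\bibitem{Chaudhuri} P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. {\it J. Amer. Statist. Assoc.}, 91:862--872, 1996.

\bibitem{DG} D.~L. Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\it Ann. Statist.}, 20:1803--1827, 1992.

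\bibitem{Dor} L.~E. Dor. Potentials and isometric embeddings in $L_1$. {\it Israel J. Math.}, 24:260--268, 1976.

\bibitem{GS15} S.~Girard and G.~Stupfler. Extreme geometric quantiles in a multivariate regular variation framework. {\it Extremes}, 18:629--663, 2015.

\bibitem{GS17} S.~Girard and G.~Stupfler. Intriguing properties of extreme geometric quantiles. {\it REVSTAT}, 15:107--139, 2017.

\bibitem{GYK} F.~Gnettner, H.~Yeon and P.~Kokoszka. Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092, 2026.

\bibitem{GSK} A.~Gonz\'alez-Sanz and D.~Konen. Spatial depth characterizes probability measures. arXiv:2607.04375, 2026.

\bibitem{Kold} A.~Koldobsky. {\it Fourier Analysis in Convex Geometry}. American Mathematical Society, 2005.

\bibitem{Kolt} V.~I. Koltchinskii. M-estimation, convexity and quantiles. {\it Ann. Statist.}, 25:435--477, 1997.

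\bibitem{Nagy} S.~Nagy. Halfspace depth does not characterize probability distributions. {\it Statist. Papers}, 62:1135--1139, 2021. arXiv:1810.09207.

\bibitem{NSW} S.~Nagy, C.~Sch\"utt and E.~M. Werner. Halfspace depth and floating body. {\it Stat. Surv.}, 13:52--118, 2019. arXiv:1809.10925.

\bibitem{PV} D.~Paindaveine and J.~Virta. On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions. arXiv:2001.10877, 2020.

\bibitem{Rado} R.~Rado. A theorem on general measure. {\it J. London Math. Soc.}, 21:291--300, 1946.

\bibitem{Serfling} R.~Serfling. A depth function and a scale curve based on spatial quantiles. In {\it Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, pages 25--38. Birkh\"auser, 2002.

\bibitem{SKV} S.~Singha, M.~Kratz and S.~Vadlamani. Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347, 2026.

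\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In {\it Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, vol.~2, pages 523--531, 1975.

\bibitem{VZ} Y.~Vardi and C.-H. Zhang. The multivariate $L_1$-median and associated data depth. {\it Proc. Natl. Acad. Sci. USA}, 97:1423--1426, 2000.

\end{thebibliography}

\appendix
\section{Geometric Quantiles for Other Norms}\label{app:norms}

Geometric quantiles can be defined for any norm $N$ on $\real^d$; the $\ell^p$ case is studied in \cite{Chakraborty}. This appendix identifies the norms for which the optimal inclusion remains true. Let $f_N(x)=\E[N(x-X)-N(X)]$, and let $B_*$ be the closed unit ball of the dual norm. Let $G_N(\alpha)$ be the set of all minimizers of $f_N-\ip a\cdot$, as $a$ ranges over $\alpha B_*$.

Recall that $(\real^d,N)$ embeds isometrically in $L_1$ if and only if
\begin{equation}\label{eq:levy}
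N(x)=\int_{\sph}|\ip wx|\,\mu(dw)
\end{equation}
for a finite even positive measure $\mu$. This holds if and only if $-\widehat N$ is a positive distribution on $\real^d\setminus\{0\}$, where $\widehat N$ is the Fourier transform of $N$ \cite[Chapter~6]{Kold}. All planar norms and the $\ell^p$ norms with $1\le p\le2$ embed in $L_1$. The $\ell^p$ norms with $p>2$ and $d\ge3$ do not \cite{Dor}.

\begin{theorem}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The space $(\real^d,N)$ embeds isometrically in $L_1$.
\item[(b)] For every $\alpha\in[0,1)$ and every distribution, $\calD((1-\alpha)/2)\subseteq G_N(\alpha)$.
\item[(c)] For some $\alpha\in(0,1)$, this inclusion holds for every distribution.
\end{enumerate}
Under (a), the whole of \eqref{eq:main} holds for $G_N$, provided that in \eqref{eq:T} the vector $v$ ranges over $\{N=1\}$ and $W_v$ has law $2\ip wv_+\mu(dw)$.
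\end{theorem}

\begin{proof}
A point $x$ lies in $G_N(\alpha)$ if and only if $0\in\partial f_N(x)+\alpha B_*$. In terms of support functions, this means
\begin{equation}\label{eq:dirN}
f_N'(x;-v)\ge-\alpha\quad\text{whenever }N(v)=1.
\end{equation}

Assume (a). If $\ip wv>0$, the right derivative of $t\mapsto|\ip w{x-tv-X}|$ at $0$ is $\ip wv\,(2\cdot\one_{\{X\in H(x,w)\}}-1)$. By \eqref{eq:levy} and the evenness of $\mu$,
\[
f_N'(x;-v)=2\,\E P(H(x,W_v))-1.
\]
So \eqref{eq:dirN} reads $\inf_v\E P(H(x,W_v))\ge(1-\alpha)/2$. Proposition~\ref{prop:helly} now gives the last assertion of the theorem, and hence (b). Clearly (b) implies (c).

Assume (c), and fix $v$ with $N(v)=1$. The derivative $g=\partial_vN$ exists almost everywhere. It is odd, homogeneous of degree $0$, and bounded by $1$ in absolute value. By convexity,
\begin{equation}\label{eq:gnear}
g(y)\ge N(y)-N(y-v)\longrightarrow1\quad\text{as }y\to v.
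\end{equation}
Let $s_w=\sgn\ip w\cdot$. We claim that
\begin{equation}\label{eq:mixture}
g=\int s_w\,\nu(dw)\quad\text{a.e., for some probability measure $\nu$ on }\sph.
\end{equation}

Below, unmarked integrals and $L^p$ spaces refer to the uniform probability measure on $\sph$. For $h\in L^1$, the map $w\mapsto\int s_wh$ is continuous. The mixtures in \eqref{eq:mixture} therefore form a weak-$*$ compact convex set of odd functions in $L^\infty$. If $g$ is not in this set, the Hahn--Banach theorem gives an odd $h$ with $\int|h|=1$ and
\[
\int gh>\eta:=\sup_w\int s_wh\in[0,1].
\]
By \eqref{eq:gnear}, for every $\varepsilon>0$ there is an odd $h_0$ with $\int|h_0|=1$ and $\int gh_0>1-\varepsilon$. Put $t=\min(\alpha,1-\alpha)$ and $h_1=(\alpha-t\eta)h_0+th$. For $\varepsilon$ small enough,
\[
\int|h_1|\le1,\qquad\sup_w\int s_wh_1\le\alpha,\qquad\int gh_1>\alpha.
\]
Let $-X$ have the density $2(h_1)_++1-\int|h_1|$ on $\sph$, whose odd part is $h_1$. Then
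\[
HD(0)=\frac12\Big(1-\sup_w\int s_wh_1\Big)\ge\frac{1-\alpha}2,\qquad f_N'(0;-v)=-\int gh_1<-\alpha.
\]
In view of \eqref{eq:dirN}, this contradicts (c). So \eqref{eq:mixture} holds, and by homogeneity it holds almost everywhere on $\real^d$.

Let $y\to v$ through points at which \eqref{eq:mixture} holds. By \eqref{eq:gnear} and Fatou's lemma, $1\le1-2\nu\{w:\ip wv<0\}$. Thus $\ip wv\ge0$ for $\nu$-almost every $w$. Differentiating \eqref{eq:mixture} in the sense of distributions gives
\[
\partial_v^2N=2\int\ip wv\,\ell_w\,\nu(dw),
\]
where $\ell_w$ is Lebesgue measure on the hyperplane $w^\perp$. The Fourier transform of $\ell_w$ is a positive multiple of Lebesgue measure on the line $\real w$. Hence $-\ip\zeta v^2\widehat N(\zeta)$ is a positive distribution. Applying this to the coordinate directions and summing shows that $-\|\zeta\|^2\widehat N(\zeta)$ is positive. So $-\widehat N$ is positive away from the origin, which is (a).
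\end{proof}

\end{document}
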